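# How Accurately Can a Prior Reproduce the Extended BIC in High-Dimensional Generalized Linear Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian subset regression treats normalized extended BIC weights as posterior model probabilities, on the strength of an approximation with stated relative error $O(1/n)$. This article studies the smallest error that any prior can achieve, uniformly over the datasets whose fitted linear predictors lie in a fixed interval. For a canonical link and a model with $k$ predictors and maximal leverage $h$, we construct a prior with error at most $e^{-c/h}$, provided that $h\log(2k)\le c$. For bounded, well-conditioned designs, this gives error $e^{-c'n/k}$ for model sizes up to order $n/\log n$, whereas the Jeffreys prior can fail at order $\sqrt n$. For logistic and Poisson regression, we exhibit bounded orthogonal designs on which every prior has error at least $ke^{-Cn/k}$ in the log posterior odds. Thus, in the worst case over such designs, the exponent $n/k$ and the critical size $n/\log n$ are both of the correct order. For noncanonical links, such as the probit, there are designs on which every prior has error at least of order $k$, however large $n$ is.

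KEY WORDS: Bayesian subset regression; Grothendieck inequality; Jeffreys prior; Marginal likelihood; Normalized maximum likelihood; Variable selection.

## 1. INTRODUCTION

Consider $n$ independent responses $y=(y_1,\dots,y_n)$ and $P_n$ candidate predictors, related by a generalized linear model (GLM). Relative to a fixed measure that is not a point mass, $y_i$ has the density

$$
f(y_i|\theta_i)=\exp\{a(\theta_i)y_i-b(\theta_i)\},\qquad \theta_i\in\mathbb R, \tag{1}
$$

where $a$ and $b$ are twice continuously differentiable and $a'>0$. The link is canonical if $a(\theta)=\theta$, as in logistic, Poisson, and known-variance normal regression. A subset model $\xi$ with $k=|\xi|$ predictors sets $(\theta_1,\dots,\theta_n)^\top=X_\xi\beta$. We write $L_\xi(\beta;y)$ for its likelihood and $\hat L_\xi(y)=\sup_\beta L_\xi(\beta;y)$.

Liang, Song, and Yu (2013), henceforth LSY, developed Bayesian subset regression (BSR) for GLMs, following an idea of Liang, Truong, and Wong (2001). BSR draws models of size at most $K_n$ from

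$$
\Pi_B(\xi|y)\propto \pi_\xi\,\hat L_\xi(y),\qquad \pi_\xi=(\sqrt n\,P_n^{\gamma})^{-|\xi|}. \tag{2}
$$

The mode of (2) minimizes the extended BIC (EBIC) of Chen and Chen (2012). The Bayesian interpretation of (2) rests on Equation (12) of LSY, which states that their exact posterior equals (2) up to a factor $1+O(1/n)$. Their derivation drops two terms of order one, the log prior density and the log determinant of the information, so the stated accuracy already calls for a different prior. We ask what the best prior can achieve, and for how large a model.

For fixed $k$, one answer comes from the Laplace approximation. Kass and Wasserman (1995) showed that unit-information priors bring BIC within $O_p(n^{-1/2})$ of a log Bayes factor for nested hypotheses. For a canonical link, the Jeffreys prior cancels the determinant and leaves an error $O(1/n)$. The Laplace approximation in growing dimension was studied by Shun and McCullagh (1995), Barber, Drton, and Tan (2016), and Katsevich (2024), who showed that its expansion proceeds in powers of $k^2/n$ and that this is tight. Katsevich and Katsevich (2026) expanded the logarithm of the integral to any fixed order, which allows larger $k$. These works evaluate the integral for a given prior. Our problem is the inverse one of finding a positive prior whose integral is a prescribed function of the data.

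The inverse problem arises in universal coding, where the maximized likelihood is compared with Bayes mixtures. Takeuchi and Barron (2024) studied asymptotically minimax mixtures in fixed dimension. They also treated the obstacle that arises outside exponential families, where observed and expected information differ. Barron, Roos, and Watanabe (2014) obtained exact representations for finite-valued sufficient statistics, but with weights that may be negative. Exact positive representations are known for special families (Bartlett et al. 2013; Letac 2022), and Letac also gave families that have none. We know of no earlier construction for general regression designs of growing dimension that attains the accuracy obtained here.

This article contains three results. Each is uniform over datasets whose fitted linear predictors lie in a fixed interval.

- For every canonical GLM of the form (1) and every design whose maximal leverage $h$ satisfies $h\log(2k)\le c$, we construct a prior that reproduces (2) with error at most $e^{-c/h}$. Under this prior, the posterior mean of the linear predictor also agrees with its maximum likelihood estimate (MLE) to the same accuracy.
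- For logistic and Poisson regression, we give bounded orthogonal designs on which no prior has error below $ke^{-Cn/k}$. Over bounded, well-conditioned designs, a Bayesian interpretation of the EBIC odds can therefore be guaranteed for model sizes up to order $n/\log n$, and not beyond.
- For noncanonical links, we give bounded orthogonal designs on which no prior has error below $k/C$. This includes probit and exponential regression, both of which LSY cover.

Section 2 constructs the prior. Sections 3 and 4 give the lower bounds, and Section 5 discusses their scope. Proofs are collected in the Appendix.

## 2. A MATCHING PRIOR FOR CANONICAL LINKS

### 2.1 The Matching Error

Fix $r>0$. We call a dataset $y$ *regular* for $\xi$ if the MLE $\hat\beta$ exists and $\|X_\xi\hat\beta\|_\infty\le r$. For logistic regression, this says that the fitted probabilities stay away from 0 and 1. Constants depend only on $a$, $b$, and $r$ unless stated otherwise.

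Any joint prior that gives positive probability to the empty model can be written as $\Pi(\xi,d\beta)\propto\pi_\xi W_\xi(d\beta)$, where each $W_\xi$ is a finite positive measure and $W_\emptyset=1$. Bayes' formula gives

$$
\frac{\Pi(\xi|y)/\Pi(\emptyset|y)}{\Pi_B(\xi|y)/\Pi_B(\emptyset|y)}
=\frac{\int L_\xi(\beta;y)\,W_\xi(d\beta)}{\hat L_\xi(y)}=:\rho_{W_\xi}(y). \tag{3}
$$

The problem thus separates over models. We drop the subscript $\xi$ and define the *matching error* of an $n\times k$ matrix $X$ of rank $k$ by

$$
\mathcal E(X)=\inf_W\ \sup_{y\ \text{regular}}|\log\rho_W(y)|. \tag{4}
$$

The measure $W$ may depend on $n$, $X$, and $r$, but not on $y$. No smoothness is required of it.

### 2.2 The Prior and Its Accuracy

In the rest of Section 2, the link is canonical. Then $b$ is real analytic and $b''>0$. Fix $d_0,\kappa\in(0,1]$ and $M\ge1$ such that, within complex distance $d_0$ of $[-r-2,r+2]$, the function $b$ is holomorphic and

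$$
\operatorname{Re}b''\ge2\kappa,\qquad |b''|\le M,\qquad |b'''|\le M.
$$

Let the columns of $Q$ be an orthonormal basis of the column space of $X$, and let $q_i^\top$ be the rows of $Q$. The leverages $h_i=\|q_i\|^2$ sum to $k$, and we put $h=\max_ih_i$. We parameterize the model by $u$, where $Qu=X\beta$, and write

$$
B(\theta)=\sum_{i=1}^nb(\theta_i),\qquad D_t=\{u\in\mathbb R^k:\|Qu\|_\infty<t\}.
$$

For a function $R$ of the $n$ variables $\theta_1,\dots,\theta_n$ and for $s\ge0$, define

$$
\Phi_s(R)=\frac12\operatorname{tr}\big[\{Q^\top\nabla^2(B+R)Q+sI\}^{-1}\big]-\frac{k}{2(1+s)}.
$$

The prior is obtained from the recursion

$$
R^0_s=0,\qquad R^{j+1}_s=\int_0^s\Phi_t(R^j_t)\,dt. \tag{5}
$$

The recursion need not converge. The next lemma shows that it can be run for order $1/h$ steps, whatever the values of $n$ and $k$.

**Lemma 2.1.** There are constants $c_0,C_0>0$ with the following property. If $h\le c_0$ and $N=\lfloor c_0/h\rfloor$, then $R_s:=R^N_s$ is well defined and real analytic on $[-r-2,r+2]^n$ for $0\le s\le\infty$. On that cube, $\|\nabla^2R_s\|\le\kappa$ in spectral norm, and for finite $s$,

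$$
|R_s-R_\infty|\le\frac{C_0k}{1+s},\qquad
|\partial_sR_s-\Phi_s(R_s)|\le\frac{C_0k\,2^{-N}}{(1+s)^2}.
$$

We take

$$
W(du)=(2\pi)^{-k/2}\exp\{-R_\infty(Qu)\}\,\mathbf 1\{u\in D_{r+2}\}\,du. \tag{6}
$$

**Theorem 2.1.** Assume a canonical link. There is a constant $c>0$ such that, for every $n\times k$ design of rank $k$ with $h\log(2k)\le c$, the measure (6) has the following properties.

(i) For every $y$, $\ \log\rho_W(y)\le e^{-c/h}$.

(ii) For every regular $y$, $\ \log\rho_W(y)\ge-e^{-c/h}$. Hence $\mathcal E(X)\le e^{-c/h}$.

(iii) For every regular $y$, the posterior mean $\bar\beta$ satisfies $\|X(\bar\beta-\hat\beta)\|_2\le e^{-c/h}$.

Several comments help to place this theorem.

- The first iterate is $R^1_\infty=-\frac12\log\det(Q^\top\nabla^2B\,Q)$, which gives the Jeffreys prior. The later iterates are needed. In a Poisson one-way layout with $k$ cells of size $n/k$, a cell with total $t$ contributes to the Jeffreys ratio a factor proportional to $\Gamma(t+\frac12)e^tt^{-t}=\sqrt{2\pi}\exp\{-1/(24t)+O(t^{-2})\}$. Its log ratio therefore varies by order $k^2/n$ over regular data.
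- The equation $\partial_sR=\Phi_s(R)$ is a finite-dimensional form of the flow equation of Wetterich (1993). Recovering a measure from its solution is known in physics as the reconstruction problem (Manrique and Reuter 2009; Morris and Slade 2015). We have to run the flow in its ill-posed direction. Stopping an iteration on shrinking complex domains is a classical device (e.g., Neishtadt 1984). Here Grothendieck's inequality makes the number of steps independent of the dimension, and a maximum principle turns the approximate solution into a bound on the marginal likelihood.
- Part (iii) is an exponentially accurate, high-dimensional version of the moment matching property studied by Ghosh and Liu (2011). It gives a Bayesian meaning to the plug-in MLE that BSR uses for the coefficients.

Theorem 2.1 makes no assumption on how the data were generated. The following elementary lemma shows that, under a correct model, regular data remain typical beyond $k=\sqrt n$.

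**Lemma 2.2.** If the responses follow the model with $\theta^*=X\beta^*$ and $\|\theta^*\|_\infty\le r/2$, then $y$ is regular with probability at least $1-Ckh^2$, for a constant $C$.

When $h=O(k/n)$, this covers $k=o(n^{2/3})$, an order familiar from Portnoy (1988). Particular designs allow more. In a balanced one-way layout, Chernoff's bound gives probability at least $1-2ke^{-c'n/k}$, which reaches the order $n/\log n$.

### 2.3 The Posterior on Subset Models

Consider the following conditions on the full design.

(A₁) All entries lie in $[-1,1]$.

(A₂) For some $\lambda>0$, $\ X_\xi^\top X_\xi\succeq\lambda nI$ whenever $1\le|\xi|\le K_n$.

Let $\delta(y)$ be the probability that (2) assigns to the models for which $y$ is not regular. The empty model counts as regular.

**Corollary 2.1.** Assume a canonical link, (A₁), (A₂), and $K_n\log(2K_n)\le c\lambda n$, with $c$ as in Theorem 2.1. Put $\epsilon_n=\exp(-c\lambda n/K_n)$. For any $P_n$ and $\gamma$, there is a proper prior on $(\xi,\beta)$ such that the following hold for every $y$ at which (2) is defined.

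(i) For all models for which $y$ is regular, $\Pi(\xi|y)=C(y)\,\pi_\xi\hat L_\xi(y)\,e^{\zeta_\xi}$, where $|\zeta_\xi|\le\epsilon_n$ and $C(y)$ does not depend on $\xi$.

(ii) The total variation distance between $\Pi(\cdot|y)$ and $\Pi_B(\cdot|y)$ is at most $2\epsilon_n+\delta(y)$.

Part (i) has the form of Equation (12) of LSY, with $1/n$ replaced by $\exp(-c\lambda n/K_n)$. Part (ii) bounds the error of all marginal inclusion probabilities at once, and $\delta(y)$ can be estimated from a BSR run. The prior probability of $\xi$ is proportional to $\pi_\xi$ times the total mass of $W_\xi$, so it differs from the independent inclusion prior of LSY.

## 3. LOWER BOUNDS FOR LOGISTIC AND POISSON REGRESSION

The first step is to show that small errors accumulate across predictors, even when the prior makes the coefficients dependent. This holds for any link.

**Lemma 3.1.** Let $x\in[-1,1]^{n_0}$ be a nonzero predictor. Suppose that, in the one-predictor model, a finite set $\mathcal Y_0$ of regular datasets satisfies $\max_{y\in\mathcal Y_0}|\log\rho_W(y)|\ge\epsilon$ for every $W$. Then, for all $k\ge1$ and $n\ge kn_0$, there is an $n\times k$ matrix $X$ with entries in $[-1,1]$ such that

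$$
X^\top X=\tfrac12k\|x\|^2I,\qquad \mathcal E(X)\ge k\epsilon.
$$

**Theorem 3.1.** For logistic regression and for Poisson regression, there is a constant $C$ such that, whenever $n\ge Ck$, some $n\times k$ matrix $X$ has entries in $[-1,1]$, has orthogonal columns of squared norm at least $n/C$, and satisfies

$$
\mathcal E(X)\ge k\exp(-Cn/k).
$$

The two theorems combine as follows. Fix $0<\lambda\le1/C$, and let $\mathcal E^*(n,k)$ be the supremum of $\mathcal E(X)$ over matrices with entries in $[-1,1]$ and $X^\top X\succeq\lambda nI$. These matrices have $h\le k/(\lambda n)$. Hence, for some $c'>0$ that also depends on $\lambda$, and for all large $n$,

$$
\begin{aligned}
e^{-Cn/k}\le\mathcal E^*(n,k)&\le e^{-c\lambda n/k} &&\text{if } 1\le k\le c'n/\log n,\\
\mathcal E^*(n,k)&\ge k/\sqrt n\to\infty &&\text{if } 2Cn/\log n\le k\le n/C.
\end{aligned}
$$

The obstruction comes from positivity. The marginal likelihood under a positive prior is a Laplace transform, so it is holomorphic on a vertical strip as a function of the sufficient statistic. For the designs in the proof, the MLE has a branch point inside that strip. By (3), the resulting bound on the posterior odds holds whatever other predictors the dataset contains.

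## 4. WHY IS THE CANONICAL LINK NEEDED?

Under a noncanonical link, two datasets can have the same MLE and different observed information. This is the statistical curvature of Efron (1975), and it is the obstacle considered by Takeuchi and Barron (2024). The next theorem quantifies its cost for regression, allowing arbitrary priors that depend on $n$.

**Theorem 4.1.** Suppose that $a$ is not affine on $(-r,r)$. There is a constant $C$ such that, whenever $n\ge Ck$, some $n\times k$ matrix $X$ has entries in $[-1,1]$, has orthogonal columns of squared norm at least $n/C$, and satisfies

$$
\mathcal E(X)\ge k/C.
$$

The hypothesis holds for probit regression and for exponential regression with the log link. On these designs, no prior makes Equation (12) of LSY hold uniformly over regular data, even for $k=1$ and even with $O(1/n)$ weakened to $o(1)$.

## 5. DISCUSSION

For canonical links and regular data, BSR is much closer to a Bayesian procedure than its derivation suggests, and it stays so for model sizes far beyond the range of the ordinary Laplace approximation. The prior (6) never has to be computed, because the user continues to sample from (2).

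The results have three limitations. First, the lower bounds concern posterior odds in the worst case over designs and regular datasets. They do not exclude better accuracy for a particular design or for typical data, and they say nothing against the selection consistency of EBIC. Second, the constants in the two exponents do not match. Third, a model that classifies the sample perfectly is not regular, so only the one-sided bound of Theorem 2.1(i) applies to it. Such models are prominent in the gene expression examples of LSY, where $\delta(y)$ need not be small. The extension to an unknown dispersion parameter is also open.

## APPENDIX: THEORETICAL PROOFS

### A.1 Proof of Lemma 2.1

*Step 1: Two inequalities.* Let $U_d$ be the set of $z\in\mathbb C^n$ whose coordinates are all at distance less than $d$ from $[-r-2,r+2]$. For a complex matrix $T$, put

$$
\|T\|_*=\sup\{|v^\top Tw|:\ v,w\in\mathbb C^n,\ \|v\|_\infty\le1,\ \|w\|_\infty\le1\}.
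$$

For $g$ holomorphic on $U_d$, define the seminorms

$$
|g|_d=\sup_{U_d}\max_i|\partial_ig|,\qquad
[g]_d=\sup_{U_d}\max\Big\{\|\nabla^2g\|,\ \max_i\|\nabla^2\partial_ig\|_*\Big\}.
$$

Let $0<\delta<d\le1$, $z\in U_{d-\delta}$, and $\|v\|_\infty,\|w\|_\infty\le1$. Cauchy's estimate for $\zeta\mapsto\partial_ig(z+\zeta v)$ shows that each row of $\nabla^2g(z)$ has $\ell_1$ norm at most $|g|_d/\delta$. Since this matrix is symmetric, its spectral norm has the same bound. Cauchy's estimate for $(\zeta,\zeta')\mapsto\partial_ig(z+\zeta v+\zeta'w)$ on the bidisc of radius $\delta/2$ gives $\|\nabla^2\partial_ig(z)\|_*\le4|g|_d/\delta^2$. Thus

$$
[g]_{d-\delta}\le4\delta^{-2}|g|_d. \tag{7}
$$

The complex Grothendieck inequality states that, for vectors $v_i,w_j$ in a complex Hilbert space,

$$
\Big|\sum_{i,j}T_{ij}\langle v_i,w_j\rangle\Big|\le K_G\|T\|_*\max_i\|v_i\|\max_j\|w_j\|,
$$

where $K_G<2$ (Haagerup 1987). Taking $v_i=Zq_i$ and $w_j=q_j$ gives, for every complex $k\times k$ matrix $Z$,

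$$
|\operatorname{tr}(ZQ^\top TQ)|\le2h\,\|Z\|\,\|T\|_*. \tag{8}
$$

*Step 2: Bounds on $\Phi_s$.* Let $d\le d_0$ and $[R]_d,[\tilde R]_d\le\kappa$. Put $J=Q^\top\nabla^2(B+R)Q$ and $G=(J+sI)^{-1}$, and define $\tilde J,\tilde G$ from $\tilde R$ in the same way. On $U_d$ we have $\|J\|\le M+1$ and $\operatorname{Re}(\bar v^\top Jv)\ge\kappa\|v\|^2$. So $G$ exists, is holomorphic, and satisfies $\|G\|\le\{\kappa(1+s)\}^{-1}$. Moreover,

$$
\Phi_s(R)=\frac{\operatorname{tr}\{G(I-J)\}}{2(1+s)},\qquad
\partial_i\Phi_s(R)=-\tfrac12\operatorname{tr}\{G^2Q^\top\nabla^2\partial_i(B+R)Q\},
$$

and $\|\nabla^2\partial_i(B+R)\|_*\le M+1$. By (8), for a constant $C_0$,

$$
\sup_{U_d}|\Phi_s(R)|\le\frac{C_0k}{(1+s)^2},\qquad |\Phi_s(R)|_d\le\frac{C_0h}{(1+s)^2}. \tag{9}
$$

The identity $G-\tilde G=G(\tilde J-J)\tilde G$ bounds both $\|G-\tilde G\|$ and $\|G^2-\tilde G^2\|$ by a constant times $(1+s)^{-2}[R-\tilde R]_d$. Also, $-2\partial_i\{\Phi_s(R)-\Phi_s(\tilde R)\}$ equals

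$$
\operatorname{tr}\{(G^2-\tilde G^2)Q^\top\nabla^2\partial_i(B+R)Q\}
+\operatorname{tr}\{\tilde G^2Q^\top\nabla^2\partial_i(R-\tilde R)Q\}.
$$

Applying (8) to both terms and enlarging $C_0$, we obtain

$$
\sup_{U_d}|\Phi_s(R)-\Phi_s(\tilde R)|\le\frac{C_0k[R-\tilde R]_d}{(1+s)^2},\qquad
|\Phi_s(R)-\Phi_s(\tilde R)|_d\le\frac{C_0h[R-\tilde R]_d}{(1+s)^2}. \tag{10}
$$

*Step 3: The iteration.* Put

$$
A^2=\frac{8C_0}{\kappa},\qquad c_0=\frac{d_0^2}{16A^2},\qquad d_j=d_0-A\sum_{l=1}^j\sqrt{h/l}.
$$

For $j\le N$, we have $d_j\ge d_0-2A\sqrt{hj}\ge d_0/2$. Write $\tau=s/(1+s)$, so that $d\tau=ds/(1+s)^2$. We claim that, for $1\le j\le N$, the function $R^j_s$ is holomorphic on $U_{d_{j-1}}$ and

$$
[R^j_s-R^{j-1}_s]_{d_j}\le\kappa2^{-j}\tau^j. \tag{11}
$$

For $j=1$, (9) gives $|R^1_s|_{d_0}\le C_0h\tau$, and (7) gives $[R^1_s]_{d_1}\le4C_0\tau/A^2=\kappa\tau/2$.

Suppose the claim holds up to $j<N$. Summing (11) gives $[R^j_s]_{d_j}\le\kappa$ and $[R^{j-1}_s]_{d_j}\le\kappa$. Hence $R^{j+1}_s$ is holomorphic on $U_{d_j}$, and integrating (10) yields

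$$
|R^{j+1}_s-R^j_s|_{d_j}\le C_0h\,\kappa2^{-j}\frac{\tau^{j+1}}{j+1}.
$$

Passing to $[\,\cdot\,]_{d_{j+1}}$ by (7) multiplies this bound by $4(j+1)/(A^2h)$. Since $4C_0/A^2\le1/2$, the claim follows for $j+1$.

All iterates are jointly continuous in $(s,z)$ and are real at real points. Summing (11) gives $[R^N_s]_{d_N}\le\kappa$. By (9), $R^N_s$ converges uniformly as $s\to\infty$, with $|R^N_s-R^N_\infty|\le C_0k/(1+s)$. The limit is holomorphic and inherits the Hessian bound. Finally,

$$
\partial_sR^N_s-\Phi_s(R^N_s)=\Phi_s(R^{N-1}_s)-\Phi_s(R^N_s),
$$

and (10) and (11) give the stated bound on this difference. ∎

### A.2 Proof of Theorem 2.1

Sums over $i$ are restricted to indices with $h_i>0$. Put

$$
\eta=C_0k2^{-N},\qquad \sigma=2\sum_ie^{-\kappa^2/(2h_i)}.
$$

Since $e^{-x}\le1/x$ and $\sum_ih_i=k$, we have $\sigma\le8\kappa^{-2}ke^{-\kappa^2/(4h)}$. The hypothesis gives $2k\le e^{c/h}$ and $h\le c/\log2$. For small $c$, therefore, $h\le c_0$ and $\sigma\le1/2$.

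Write $D=D_{r+2}$, $\Gamma_s(u)=(B+R_s)(Qu)$, and $S=\Gamma_\infty$. By Lemma 2.1, $\kappa I\preceq\nabla^2\Gamma_s\preceq(M+1)I$ on $\overline D$ for $0\le s\le\infty$.

*Step 1: An exact solution of the flow.* Define

$$
F_s(t)=\log\Big\{\Big(\frac{1+s}{2\pi}\Big)^{k/2}\int_De^{t^\top v-S(v)-s\|v\|^2/2}\,dv\Big\},
$$

$$
\Psi_s(u)=\sup_t\{t^\top u-F_s(t)\}-\frac s2\|u\|^2 .
$$

Then $F_0(Q^\top y)=\log\int L\,dW$. The exponential family defined by $F_s$ has natural parameter space $\mathbb R^k$ and convex support $\overline D$, so its mean map $\nabla F_s$ is a diffeomorphism of $\mathbb R^k$ onto $D$ (Brown 1986, chap. 3). Hence $\Psi$ is smooth on $[0,\infty)\times D$. The member of the family with mean $u$ has covariance $(\nabla^2\Psi_s(u)+sI)^{-1}$. Differentiating the supremum in $s$ gives

$$
\partial_s\Psi_s=\frac12\operatorname{tr}\{(\nabla^2\Psi_s+sI)^{-1}\}-\frac k{2(1+s)}. \tag{12}
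$$

By the inequality of Brascamp and Lieb (1976), a density on a convex set whose negative logarithm has Hessian at least $\alpha I$ has covariance at most $\alpha^{-1}I$. With $\alpha=\kappa+s$, this gives $\nabla^2\Psi_s\succeq\kappa I$.

Put $\Delta_s=\Psi_s-\Gamma_s$, and define

$$
\Lambda=\int_0^1(\nabla^2\Gamma_s+\vartheta\nabla^2\Delta_s+sI)^{-2}\,d\vartheta,\qquad
\mathcal Lg=\partial_sg+\tfrac12\operatorname{tr}(\Lambda\nabla^2g).
$$

Subtracting the approximate equation of Lemma 2.1 from (12), we get

$$
0\prec\Lambda\preceq\frac{I}{\kappa^2(1+s)^2},\qquad |\mathcal L\Delta|\le\frac\eta{(1+s)^2}. \tag{13}
$$

We shall use the following maximum principle. If $\mathcal Lg>0$, then $g$ cannot attain its maximum over a cylinder $0\le s\le s_1$ at a point with $s<s_1$ and $u$ interior. At such a point, $\partial_sg\le0$ and $\nabla^2g\preceq0$, which would give $\mathcal Lg\le0$.

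*Step 2: Crude bounds.* For $u\in D$, choose $t=\nabla S(u)+su$. Strong convexity of $S$, followed by extension of the integral to $\mathbb R^k$, gives

$$
\Psi_s(u)\ge S(u)-\frac k2\log\frac{1+s}{\kappa+s}.
$$

For $u\in\overline{D_{r+1}}$ and arbitrary $t$, restrict the integral to $v=u+w$ with $w\in D_1$, and use $\nabla^2S\preceq(M+1)I$. Since $D_1$ is symmetric, deleting the linear term in $w$ from the exponent can only decrease the integral. This gives

$$
\Psi_s(u)\le S(u)+\frac k2\log\frac{M+1+s}{1+s}-\log(1-p_s),
$$

where $p_s$ is the probability that a $N(0,(M+1+s)^{-1}I)$ vector falls outside $D_1$. A union bound gives

$$
p_s\le2\sum_ie^{-(1+s)/(2h_i)}\le\tfrac12e^{-s/2}.
$$

Together with $|\Gamma_s-S|\le C_0k/(1+s)$, these bounds show that, for a constant $C_1$,

$$
\Delta_s\ge-\frac{C_1k}{1+s}\ \text{ on } D,\qquad
\Delta_s\le\frac{C_1k}{1+s}\ \text{ on }\overline{D_{r+1}}. \tag{14}
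$$

*Step 3: Lower bound on $\Delta_0$.* Fix $s_1<\infty$. Let $v_0\in\partial D$, so that $\pm q_i^\top v_0=r+2$ for some $i$ and some sign. Taking $t=\pm\alpha q_i$ gives

$$
\liminf_{u\to v_0}\ \min_{s\le s_1}\Psi_s(u)\ge-\log\int_De^{\alpha(\pm q_i^\top v-r-2)}\,dv-C',
$$

where $C'$ is finite and does not depend on $\alpha$. The right side tends to infinity with $\alpha$, by dominated convergence.

Thus $g=-\Delta_s-2\eta/(1+s)$ tends to $-\infty$ at $\partial D$ and attains its maximum on $[0,s_1]\times D$. By (13), $\mathcal Lg>0$, so the maximum occurs at $s=s_1$. There $g\le C_1k/(1+s_1)$ by (14). Letting $s_1\to\infty$ gives

$$
\Delta_0\ge-2\eta\quad\text{on } D. \tag{15}
$$

*Step 4: Upper bound on $\Delta_0$.* Define

$$
V_s(u)=\sum_i\sum_\pm\exp\Big[\frac{\kappa^2}{h_i}\Big\{\pm q_i^\top u-r-1+\frac1{2(1+s)}\Big\}\Big].
$$

The operator $\mathcal L$ multiplies the term with index $i$ by

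$$
-\frac{\kappa^2}{2h_i(1+s)^2}+\frac{\kappa^4}{2h_i^2}\,q_i^\top\Lambda q_i,
$$

which is nonpositive by (13). Also, $V_s\ge1$ on $\partial D_{r+1}$, and $V_0\le\sigma$ on $\overline{D_r}$.

The function $g=\Delta_s-C_1kV_s-2\eta/(1+s)$ therefore satisfies $\mathcal Lg>0$. By (14), it is nonpositive on $\partial D_{r+1}$ and at most $C_1k/(1+s_1)$ at $s=s_1$. Apply the maximum principle on $[0,s_1]\times\overline{D_{r+1}}$ and let $s_1\to\infty$. This gives

$$
\Delta_0\le2\eta+C_1k\sigma\quad\text{on }\overline{D_r}. \tag{16}
$$

*Step 5: Conclusion.* Let $t=Q^\top y$. Since $R_0=0$, the log-likelihood is $\ell(u)=t^\top u-\Gamma_0(u)$. Convex duality gives

$$
F_0(t)=\max_{u\in D}\{\ell(u)-\Delta_0(u)\},
$$

and the maximum is attained at the posterior mean $\bar u=\nabla F_0(t)$. By (15), for every $y$,

$$
F_0(t)\le\ell(\bar u)+2\eta\le\log\hat L(y)+2\eta.
$$

If $y$ is regular, the MLE $\hat u$ lies in $\overline{D_r}$, and (16) gives

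$$
F_0(t)\ge\ell(\hat u)-2\eta-C_1k\sigma.
$$

The last two displays and the strong concavity of $\ell$ on $D$ also give

$$
\kappa\|\bar u-\hat u\|^2\le\ell(\hat u)-\ell(\bar u)\le4\eta+C_1k\sigma.
$$

Finally, $(4\eta+C_1k\sigma)/\kappa\le C_2k^2e^{-c_2/h}$ for positive constants $c_2,C_2$ that do not depend on $c$. For small $c$, this is at most $e^{-2c/h}$. All three assertions follow. ∎

### A.3 Proofs of Lemma 2.2 and Corollary 2.1

For the lemma, put

$$
T=Q\{Q^\top\nabla^2B(\theta^*)Q\}^{-1}Q^\top,\qquad v=T\{y-\nabla B(\theta^*)\}.
$$

Then $\|T\|\le1/\kappa$, and row $i$ of $T$ has Euclidean norm at most $\sqrt{h_i}/\kappa$. The centered responses are independent with bounded sixth moments, so $\mathrm Ev_i^4=O(h_i^2)$ and $\mathrm Ev_i^6=O(h_i^3)$. Let $\alpha=\min\{r/4,\kappa/(2M)\}$. By Markov's inequality, with probability at least $1-Ckh^2$,

$$
\|v\|_\infty\le r/4,\qquad \|v\|_4^2\le\alpha^2/\sqrt h.
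$$

For $w$ in the column space of $X$, the score equation at $\theta^*+v+w$ reads

$$
w=-T\{\nabla B(\theta^*+v+w)-\nabla B(\theta^*)-\nabla^2B(\theta^*)(v+w)\}.
$$

If $\|w\|_2\le\alpha/\sqrt h$, then $\|w\|_\infty\le\alpha$ and $\|w\|_4^2\le\alpha^2/\sqrt h$. The right side then has Euclidean norm at most $M\|v+w\|_4^2/(2\kappa)\le\alpha/\sqrt h$. Brouwer's theorem gives a solution in this ball. By concavity it is the MLE, and $\|\theta^*+v+w\|_\infty\le r$. ∎

For the corollary, (A₁) and (A₂) bound every leverage of every $X_\xi$ by $K_n/(\lambda n)$. Choose each $W_\xi$ by Theorem 2.1. Part (i) follows from (3). Next,

$$
\Pi(\xi|y)=\frac{\Pi_B(\xi|y)\,\rho_{W_\xi}(y)}{\sum_{\xi'}\Pi_B(\xi'|y)\,\rho_{W_{\xi'}}(y)},
$$

and the denominator is at most $e^{\epsilon_n}$ by Theorem 2.1(i). Hence $\Pi(\xi|y)\ge e^{-2\epsilon_n}\Pi_B(\xi|y)$ whenever $y$ is regular for $\xi$. The total variation distance is at most $1-e^{-2\epsilon_n}\{1-\delta(y)\}\le2\epsilon_n+\delta(y)$. ∎

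### A.4 Proof of Lemma 3.1

Put $\phi_y(\beta)=L(\beta;y)/\hat L(y)\in(0,1]$. Let $\mathcal C$ be the closed convex hull of the vectors $(\phi_y(\beta))_{y\in\mathcal Y_0}$, $\beta\in\mathbb R$. Since $W$ can be rescaled, the hypothesis implies $\max_yv_y\ge e^{2\epsilon}\min_yv_y$ for every $v\in\mathcal C$.

Apply the minimax theorem to $(p-e^{2\epsilon}q)^\top v$, where $v$ ranges over the compact convex set $\mathcal C$ and $(p,q)$ ranges over pairs of probability vectors. It gives a single pair $(p,q)$ such that

$$
\sum_yp_y\phi_y(\beta)\ge e^{2\epsilon}\sum_yq_y\phi_y(\beta)\quad\text{for all }\beta. \tag{17}
$$

For the design $I_k\otimes x$, each dataset in $\mathcal Y_0^k$ is regular, and its normalized likelihood is a product over the $k$ blocks. Multiply (17) over the blocks and integrate against an arbitrary $W$ on $\mathbb R^k$. The average of $\rho_W$ under $p^{\otimes k}$ is then at least $e^{2k\epsilon}$ times its average under $q^{\otimes k}$. Hence $\max_{\mathcal Y_0^k}|\log\rho_W|\ge k\epsilon$.

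The matching error depends only on the column space, and appending zero rows does not change it. The $k\times k$ matrix with entries $H_{ij}=\cos(2\pi ij/k-\pi/4)$ satisfies $H^\top H=(k/2)I$. Take $X=H\otimes x$, with $n-kn_0$ zero rows appended. ∎

### A.5 Proof of Theorem 3.1

*Step 1: One predictor.* Let $x$ have $m$ entries equal to $1$, $wm$ entries equal to $x_0$, and $m$ entries equal to $1/m$. For Poisson regression, take $x_0=-1$ and $w=1$. For logistic regression, take $x_0=1/2$ and a fixed large integer $w$, chosen in Step 2. With $t=m^{-1}\sum_ix_iy_i$, the likelihood is $\exp[m\{t\beta-\psi_m(\beta)\}]$, where

$$
\psi_m(\beta)=\psi(\beta)+b(\beta/m),\qquad \psi(\beta)=b(\beta)+w\,b(x_0\beta).
$$

The MLE solves $\psi_m'(\hat\beta)=t$. Because of the last $m$ entries of $x$, consecutive attainable values of $t$ differ by at most $m^{-2}$. Since $\psi_m''\ge b''$, the attainable MLEs in $[-r,r]$ have gaps of size $O(m^{-2})$.

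*Step 2: A complex critical point.* We find a path in $\mathbb C$ from $0$ to a zero $\beta_c$ of $\psi''$, avoiding the poles of $\psi'$, on which

$$
\psi'(-r/2)<\operatorname{Re}\psi'(\beta)<\psi'(r/2). \tag{18}
$$

For Poisson regression, $\psi'=2\sinh\beta$, and the segment from $0$ to $i\pi/2$ works.

For logistic regression, put $z=\tanh(\beta/4)$. Then

$$
\psi'(\beta)-\psi'(0)=\frac z{1+z^2}+\frac{wz}4 .
$$

The derivative in $z$ vanishes when $q=1+z^2$ satisfies $wq^2-4q+8=0$. Take the root $q=2(1+i\sqrt{2w-1})/w$, which has $\operatorname{Re}q>0$ and $|q|=\sqrt{8/w}$. Put $z_c=i\sqrt{1-q}=i+O(w^{-1/2})$. On the segment $z=\vartheta z_c$, $0\le\vartheta\le1$, and for $w\ge8$,

$$
|1+z^2|=|1-\vartheta^2+\vartheta^2q|\ge\max(1-\vartheta^2,\ \vartheta^2|q|)\ge|q|/2.
$$

Hence $\operatorname{Re}\{\psi'(\beta)-\psi'(0)\}=O(\sqrt w)$ along the path $\beta=4\operatorname{artanh}z$. On the other hand, $|\psi'(\pm r/2)-\psi'(0)|\ge(w/4)\tanh(r/8)$. So (18) holds once $w$ is large.

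In either case, fix a bounded connected open neighborhood $\Omega$ of the path whose closure contains no pole of $\psi'$ and satisfies (18). Near $\overline\Omega$, the functions $\psi_m'$ are holomorphic for large $m$ and converge uniformly to $\psi'$. The function $e^{m\psi_m}$ is entire, with modulus at most $e^{O(m)}$ on $\Omega$.

*Step 3: The datasets.* Fix $\varrho\in(0,r)$ with $\{|\beta|\le5\varrho\}\subset\Omega$. Let $N=\lceil Am\rceil$, where the constant $A$ is chosen in Step 4. For large $m$, Step 1 provides attainable MLEs $\beta_0,\dots,\beta_N\in[-\varrho,\varrho]$ with $|\beta_j-\beta_l|\ge\varrho|j-l|/N$. It also provides one in $[-r,-3r/4]$ and one in $[3r/4,r]$, with sufficient statistics $t_-$ and $t_+$. Let $\mathcal Y_0$ contain one dataset for each of these values.

We claim that, for all large $m$ and every $W$,

$$
\max_{\mathcal Y_0}|\log\rho_W|\ge(8e)^{-N}. \tag{19}
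$$

Suppose that measures $W_m$ violate (19) along a subsequence, and put

$$
f_m(t)=\int e^{m\{t\beta-\psi_m(\beta)\}}\,W_m(d\beta).
$$

By positivity, $f_m$ is holomorphic on the strip $t_-<\operatorname{Re}t<t_+$, where

$$
|f_m(t)|\le f_m(t_-)+f_m(t_+)\le e^{O(m)}.
$$

By (18), this strip contains $\psi_m'(\Omega)$ for large $m$. Therefore

$$
g_m(\beta)=f_m(\psi_m'(\beta))\,e^{-m\beta\psi_m'(\beta)}\,e^{m\psi_m(\beta)}-1
$$

is holomorphic on $\Omega$ and satisfies $|g_m|\le e^{C_3m}$, for a positive constant $C_3$ that does not depend on $A$. At the node $\beta_j$, $g_m$ equals $\rho_{W_m}-1$ for the corresponding dataset. So $|g_m(\beta_j)|\le2(8e)^{-N}$.

*Step 4: Propagation of smallness.* On the disc $|\beta|\le\varrho$, the moduli of the Lagrange basis polynomials for the nodes sum to at most

$$
\sum_{j=0}^N\frac{(2N)^N}{j!\,(N-j)!}=\frac{(4N)^N}{N!}\le(4e)^N.
$$

Hermite's remainder formula on the circle $|\beta|=5\varrho$ bounds the interpolation error on the same disc by $2^{-N}e^{C_3m}$. Hence $|g_m|\le3\cdot2^{-N}e^{C_3m}$ for $|\beta|\le\varrho$.

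Choose a closed disc $\mathcal D\subset\Omega$, centered at $\beta_c$, whose boundary contains no zero of $\psi''$. Let $\mathcal D'\subset\Omega$ be a slightly larger closed disc with the same center. The two-constants theorem (Ransford 1995, sec. 4.3) gives $\omega\in(0,1]$, depending only on these fixed sets, such that

$$
\sup_{\mathcal D'}|g_m|\le\Big(\sup_{|\beta|\le\varrho}|g_m|\Big)^{\omega}\Big(\sup_\Omega|g_m|\Big)^{1-\omega}\le3\cdot2^{-\omega N}e^{C_3m}.
$$

Fix $A>C_3/(\omega\log2)$. Then $g_m$ and $g_m'$ tend to zero uniformly on $\mathcal D$.

*Step 5: The contradiction.* Since $1+g_m$ does not vanish near $\mathcal D$, the function

$$
\chi_m(\beta)=\frac{f_m'}{f_m}(\psi_m'(\beta))-m\beta
$$

is holomorphic there. Logarithmic differentiation gives $g_m'/(1+g_m)=\psi_m''\chi_m$. On $\partial\mathcal D$, $|\psi_m''|$ is bounded away from zero, so $\chi_m\to0$ uniformly on $\partial\mathcal D$. By Cauchy's formula, $\chi_m'\to0$ uniformly near $\beta_c$.

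By Hurwitz's theorem, however, $\psi_m''$ has a zero that converges to $\beta_c$. At that zero, the chain rule gives $\chi_m'=-m$. This contradiction proves (19).

Apply Lemma 3.1 with $m=\lfloor n/\{(w+2)k\}\rfloor$. Since $\|x\|^2\ge m$ and $(8e)^{-N}\ge e^{-Cm}$ for a constant $C$, the theorem follows after enlarging $C$. ∎

### A.6 Proof of Theorem 4.1

*Step 1: Equal MLEs with unequal information.* The mean function $\mu=b'/a'$ satisfies $\mu'=a'\operatorname{var}_\theta(y_i)>0$. If $\theta a''(\theta)/a'(\theta)$ were constant on each of $(-r,0)$ and $(0,r)$, continuity at $0$ would force it to vanish, and $a$ would be affine. So it takes different values at two points $\theta_1,\theta_2$ of the same sign with $0<|\theta_2|<|\theta_1|<r$.

Put $\beta_0=\theta_1$, $x_1=1$, and $x_2=\theta_2/\theta_1\in(0,1)$. Take $m$ observations at each of $x_1$ and $x_2$. With group means $\bar y=(\bar y_1,\bar y_2)$, the log-likelihood is $m\,l(\beta;\bar y)$, where

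$$
l'(\beta;\bar y)=\sum_{j=1}^2x_ja'(x_j\beta)\{\bar y_j-\mu(x_j\beta)\}.
$$

Let $e_j=\bar y_j-\mu(\theta_j)$. For small $(e_1,e_2)$, we have $l''<0$ on a fixed small interval about $\beta_0$, with $l'>0$ to its left and $l'<0$ to its right. The MLE is therefore unique and continuously differentiable in $\bar y$. It equals $\beta_0$ on the line $\sum_jx_ja'(\theta_j)e_j=0$. By the choice of $\theta_1$ and $\theta_2$, the observed information

$$
-l''(\beta_0;\bar y)=\sum_jx_j^2\{a'(\theta_j)\mu'(\theta_j)-a''(\theta_j)e_j\}
$$

is not constant on this line. Fix two points $\bar y^{(1)},\bar y^{(2)}$ on it, with small $(e_1,e_2)$, at which the information takes values $0<J_1<J_2$.

Choose two points in the support of the response that strictly bracket all four coordinates of $\bar y^{(1)}$ and $\bar y^{(2)}$. Let $\mathcal Y_0$ be the finite set of regular datasets that take only these two values. For $p\in\{1,2\}$, $u\in\mathbb R$, and large $m$, it contains a dataset with

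$$
\bar y_1=\bar y^{(p)}_1+\frac{uJ_p}{a'(\beta_0)\sqrt m}+O(1/m),\qquad \bar y_2=\bar y_2^{(p)}+O(1/m),
$$

where $\bar y_2$ does not depend on $u$. Its MLE satisfies $\sqrt m(\hat\beta-\beta_0)\to u$. In the variable $z=\sqrt m(\beta-\beta_0)$, its normalized likelihood $\phi_{p,u}(z)$ converges locally uniformly to $\exp\{-J_p(z-u)^2/2\}$.

*Step 2: Passing to a limit.* Suppose that $\max_{\mathcal Y_0}|\log\rho_{W_m}|\le\epsilon$ along a subsequence, for a fixed $\epsilon$. Let $\nu_m$ be the image of $W_m$ in the variable $z$. Since $\int\phi_{1,0}\,d\nu_m\le e^\epsilon$, these measures are uniformly bounded on compact sets. A further subsequence converges vaguely to a measure $\nu$.

The ratio $\phi_{p,u}/\phi_{p,u+1}$ is decreasing in $z$, because $a$ is increasing. Hence

$$
\limsup_m\int_{z>T}\phi_{p,u}\,d\nu_m\le e^\epsilon\lim_m\frac{\phi_{p,u}(T)}{\phi_{p,u+1}(T)}=e^{\epsilon-J_p(T-u-1/2)}.
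$$

Comparison with $\phi_{p,u-1}$ controls the left tail in the same way. The integrals therefore converge, and for all $u$,

$$
e^{-\epsilon}\le G_p(u):=\int e^{-J_p(z-u)^2/2}\,\nu(dz)\le e^\epsilon .
$$

Now $\sqrt{J_1}\,G_1$ is the convolution of $\sqrt{J_2}\,G_2$ with the $N(0,J_1^{-1}-J_2^{-1})$ density. It follows that $\sqrt{J_1}\,e^\epsilon\ge\sqrt{J_2}\,e^{-\epsilon}$, that is, $\epsilon\ge\frac14\log(J_2/J_1)$.

Consequently, for all large $m$ and every $W$,

$$
\max_{\mathcal Y_0}|\log\rho_W|\ge\tfrac18\log(J_2/J_1).
$$

Lemma 3.1 with $m=\lfloor n/(2k)\rfloor$ completes the proof. ∎
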